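\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{High-Rate Limits of\\Binary Message-Passing Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least redundancy that low-density parity-check (LDPC) codes need under binary message passing is determined in the limit of high rates. The optimization is over all locally tree-like graphs without puncturing, including irregular, protograph and spatially coupled ensembles, and over all memoryless, symmetric and extrinsic variable node rules. Redundancy is measured by the design rate, and the bit error rate is required to vanish. On the Gaussian channel with soft outputs, the least redundancy is asymptotically $2\ln2/(\pi(1-\ln2))\approx1.438$ times the Shannon redundancy, and explicit check-regular ensembles attain this factor. On the binary symmetric channel with crossover probability $\epsilon\to0$, it is $h_b(\epsilon)+\epsilon/\ln2+o(\epsilon)$, so binary messages cost $1/\ln 2$ parity bits per channel error. If the Gaussian output is optimally quantized to a sign and a fixed number $K\ge2$ of magnitudes, it is $(\epsilon/\ln2)(\ln_K(1/\epsilon)+3+o(1))$, where $\epsilon$ is the sign error probability and $\ln_K$ is the $K$-fold iterated logarithm. The codes for the last two cases come from a theorem that holds at every rate: decoding orders that agree only along individual edges can be synchronized at an arbitrarily small rate loss.
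\end{abstract}

\section{Introduction}
The simplest iterative decoders for low-density parity-check (LDPC) codes go back to Gallager \cite{Gallager} and send one bit per edge and iteration. Lechner, Pedersen and Kramer \cite{LPK} combined such messages with soft or quantized channel outputs. Their numerical optimization of degree distributions led to two observations that matter for optical links. The gap to capacity shrinks as the rate grows, and a second bit of channel resolution recovers most of the gain of soft decisions. This leaves open how much of the remaining gap is forced by the binary messages, and how much a better code structure could remove.

In this work, we answer the question in the limit of high rates. We minimize the design redundancy over all unpunctured, locally tree-like graphs and all memoryless, symmetric and extrinsic binary decoders, subject to a vanishing bit error rate. Degrees are unrestricted, and the decoding rule may change with the edge and the iteration.

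Optimum binary rules for a given ensemble were studied in \cite{AK}, and optimum degree distributions for Gallager's algorithm A in \cite{BRU}. Thresholds of the decoder of \cite{LPK} on spatially coupled protographs were computed in \cite{Steiner}. High-rate scaling laws are known for erasure and verification decoding \cite{ZP}. The closest result is due to Jian, Pfister and Narayanan \cite{JPN}, who showed that coupled product-like codes with algebraic decoding of BCH components approach the Shannon redundancy of the binary symmetric channel (BSC) to first order at high rates. We reach that limit with single parity checks, and we find the next term together with a converse. Under belief propagation there is no gap at all; see \cite{KRU} and, for Mergen's result on uncoupled ensembles, \cite{KU}. Our converses follow the idea of the area theorems and potential functions in \cite{AKB,MMRU,KYMP,KU}, with entropy replaced by functionals adapted to hard decisions.

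For the class of codes and decoders above, we prove the following:
\begin{itemize}
\item On the Gaussian channel with soft outputs, the ratio of the least redundancy to the Shannon redundancy tends to $1.438\ldots$ as the noise vanishes. Uncoupled ensembles with a harmonic distribution on the odd variable degrees attain the limit, so neither protographs nor spatial coupling improve it (Theorem~\ref{th:soft}).
\item For every symmetric channel, we give an explicit lower bound on the redundancy (Theorem~\ref{th:lower}) and an exact characterization in terms of conditions at single nodes and edges (Theorem~\ref{th:local}).
\item On the BSC, and on the Gaussian channel optimally quantized to a sign and a fixed number of magnitudes, binary messages cost $1/\ln2+o(1)$ parity bits per hard decision error as the noise vanishes. Each additional magnitude level applies one more logarithm to the leading factor of the redundancy (Theorems~\ref{th:hard} and~\ref{th:quant}).
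\end{itemize}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:area} treats the two component decoders, and Section~\ref{sec:bounds} combines them into bounds on the redundancy. Section~\ref{sec:proto} develops the protograph construction, which is applied to quantized channels in Section~\ref{sec:quant}. The results are compared in Section~\ref{sec:ex}.

\section{Preliminaries}
\label{sec:pre}
A binary-input memoryless symmetric channel $W$ is a mixture of BSCs \cite{Land}: the receiver observes a random crossover probability $P\in[0,1/2]$ and the output of the corresponding BSC. We write $\epsilon=\E P$ for the error probability of a hard decision and assume $0<\epsilon<1/2$. The capacity is $C(W)=1-\E h_b(P)$, where $h_b$ is the binary entropy in bits. For a BSC with crossover probability $p$, define
\begin{equation}
D(p)=\ln\frac{1-p}{p},\quad m(p)=(1-2p)D(p),\quad z(p)=2\sqrt{p(1-p)},\quad a(p)=-\tfrac12\ln(1-2p).
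\end{equation}
These are its reliability, its mean log-likelihood ratio (L-value), its Bhattacharyya parameter and its \emph{load}. We have $a=-\frac14\ln(1-z^2)$ and
\begin{equation}
\label{eq:load}
p\le a(p)\le\frac{p}{1-2\epsilon}\qquad(0\le p\le\epsilon).
\end{equation}

Consider a Tanner graph with $N$ variable nodes, all transmitted over $W$, and $M$ check nodes. Its design rate is $R=1-M/N$ and its \emph{redundancy} is $M/N$. A \emph{binary message-passing decoder} exchanges messages in $\{+1,-1\}$. A check node sends the product of the latest messages on its other edges; its initial messages are fair coin flips. A variable node sends a function of its channel output and the latest messages on its other edges. This function may use private randomness and may depend on the edge and the iteration. It must be symmetric, i.e., negating all inputs negates the output in distribution. The final decision is a function of the same kind that uses all edges. Updates may be skipped according to any fixed schedule. The class contains Gallager's algorithms A and B and the decoders of \cite{LPK}. It excludes nodes that accumulate past messages, as in stochastic decoding \cite{GR}.

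We call $r$ \emph{achievable} if, for every $\eta>0$, there are a graph with $M\le rN$, a number $\ell$ of iterations and a decoder such that the bit error rate is at most $\eta$ and all but $\eta N$ variable nodes have a tree as their depth-$2\ell$ neighborhood. Let $r(W)$ be the infimum of the achievable $r$. By \cite{RU}, every unpunctured irregular or protograph ensemble, coupled or not, whose density evolution converges to zero error under such a decoder has redundancy at least $r(W)$.

Let $f(\delta_1,\ldots,\delta_k)$ be the least error probability for a uniform bit observed through $W$ and through independent BSCs with crossover probabilities $\delta_i\le1/2$. It is at most $\epsilon$ and nondecreasing in each argument. On any finite bipartite graph, possibly with parallel edges, let $\partial v$ and $\partial c$ be the sets of edges at the nodes $v$ and $c$. For an edge $e$ joining $v$ and $c$, put $\delta_e^{(0)}=1/2$ and
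\begin{align}
x_e^{(t)}&=f\big(\delta_{e'}^{(t)}:e'\in\partial v\setminus e\big),\label{eq:var}\\
a\big(\delta_e^{(t+1)}\big)&=\sum_{e'\in\partial c\setminus e}a\big(x_{e'}^{(t)}\big).\label{eq:chk}
\end{align}
Both sequences are nonincreasing in $t$. Let $p_v=f(\delta_e^{(\ell)}:e\in\partial v)$.

On a tree, induction shows that each message of a decoder is the code bit times a noise sign whose law does not depend on the codeword, and that the noise signs entering a node are independent. Since the updates are monotone, the crossover probability of each message lies between the value given by \eqref{eq:var} or \eqref{eq:chk} and one minus that value. Hence the decision at $v$ errs with probability at least $p_v$. Equality holds if the variable nodes add L-values and send the sign, breaking ties at random. Moreover, every finite graph has lifts of arbitrarily large girth with the same redundancy and the same recursion. Therefore $r$ is achievable if and only if, for every $\eta>0$, some finite graph and some $\ell$ satisfy
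\begin{equation}
\label{eq:ach}
M\le rN,\qquad\frac1N\sum_vp_v\le\eta.
\end{equation}

\section{Area Bounds for Component Decoders}
\label{sec:area}
We attach a transfer curve to every edge. For $0<\delta<1/2$, let
\begin{equation}
y_e(\delta)=x_e^{(t)}\quad\text{if }\ \delta_e^{(t+1)}\le\delta<\delta_e^{(t)}\ \text{ for some }t<\ell,
\end{equation}
and let $y_e(\delta)=0$ otherwise. We call this $t$ the time at which $e$ crosses $\delta$. Weighted areas under these curves will be bounded from above at the check nodes and from below at the variable nodes.

\subsection{Check Node Decoder}
\begin{lemma}
\label{le:check}
For every check node $c$ of positive degree and every $\delta$, there is an edge $e^*\in\partial c$ such that
\begin{equation}
y_{e^*}(\delta)\le\epsilon,\qquad\sum_{e\in\partial c\setminus e^*}y_e(\delta)\le a(\delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first bound holds for every edge. If no edge of $c$ crosses $\delta$, the sum is zero. Otherwise let $e^*$ have the earliest crossing time $t$. Every other edge satisfies $y_e(\delta)\le x_e^{(t)}\le a(x_e^{(t)})$. By \eqref{eq:chk}, the sum is at most $a(\delta_{e^*}^{(t+1)})\le a(\delta)$.
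\end{IEEEproof}

We will integrate this bound against two weights. Substitution and integration by parts give, respectively,
\begin{align}
\int_0^{1/2}a(\delta)z'(\delta)\,d\delta&=-\frac14\int_0^1\ln(1-z^2)\,dz=\frac{1-\ln2}{2},\label{eq:intz}\\
\int_0^{1/2}a(\delta)|m'(\delta)|\,d\delta&=\int_0^{1/2}m(\delta)a'(\delta)\,d\delta=\int_0^{1/2}D(\delta)\,d\delta=\ln2.\label{eq:intm}
\end{align}

\subsection{Variable Node Decoder}
The \emph{decoding path} of a variable node $v$ leads from $(1/2,\ldots,1/2)$ to $(\delta_e^{(\ell)})_{e\in\partial v}$. In round $t=0,\ldots,\ell-1$, it lowers the coordinates continuously and one at a time from $\delta_e^{(t)}$ to $\delta_e^{(t+1)}$. When coordinate $e$ passes the value $\delta$, monotonicity gives
\begin{equation}
\label{eq:path}
f(\text{other coordinates})\le y_e(\delta).
\end{equation}

\subsubsection{Soft Decision Channel}
Consider the binary-input additive white Gaussian noise (BIAWGN) channel with inputs $\pm1$ and noise variance $\sigma^2$, so that $\epsilon=Q(1/\sigma)$. At low noise, the error probability of a variable node is almost a product, as on an erasure channel.

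\begin{lemma}
\label{le:gauss}
On the BIAWGN channel, with $B=\prod_iz(\delta_i)$,
\begin{equation}
\epsilon(B-\sigma^2)\le f(\delta_1,\ldots,\delta_k)\le\epsilon B.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $B=0$ then $f=0$, so assume $B>0$ and let $D_i=D(\delta_i)$. Given the input $+1$, the channel L-value has density $\ee^{l/2}g(l)$, where
\begin{equation}
\label{eq:g}
g(l)=g(0)\,\ee^{-\sigma^2l^2/8}.
\end{equation}
Message $i$ has L-value $\pm D_i$ with probability $z(\delta_i)\ee^{\pm D_i/2}/2$. Let $S=\sum_i\pm D_i$ with independent fair signs. Since $g$ is even and $S$ is symmetric,
\begin{equation}
f=B\,\E\int_{-\infty}^0\ee^{u/2}g(u-S)\,du=B\,\E\kappa(S),\qquad
\kappa(s)=\frac12\int_{-\infty}^\infty\ee^{-|u|/2}g(u-s)\,du.
\end{equation}
The function $\kappa$ is even and $\kappa(0)=\epsilon$. It is a convolution of two functions with nonnegative Fourier transforms, so $\kappa(s)\le\kappa(0)$. This is the upper bound. Next,
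\begin{equation}
\tfrac12\big(g(u-s)+g(u+s)\big)=g(u)\,\ee^{-\sigma^2s^2/8}\cosh(\sigma^2us/4)\ge g(u)\big(1-\sigma^2s^2/8\big),
\end{equation}
so $\kappa(s)\ge\epsilon(1-\sigma^2s^2/8)$. The lower bound now follows from $\E S^2/8=\sum_iD_i^2/8\le\prod_i\cosh(D_i/2)=1/B$.
\end{IEEEproof}

\subsubsection{General Symmetric Channels}
For a symmetric channel $V$ with random crossover probability $P$, define
\begin{equation}
\epsilon(V)=\E P,\qquad\Phi(V)=\E\phi(P),\qquad\phi(p)=p\big(2+D(p)\big),
\end{equation}
with $\phi(0)=0$. The derivative $\phi'(p)=2+D(p)-1/(1-p)$ decreases to zero at $p=1/2$, so $\phi$ is concave and increasing.

Let $V_\delta$ be the channel that consists of $V$ and an independent BSC with crossover probability $\delta\in(0,1/2]$. Two BSCs with $p\le\delta$ lead to a wrong decision with reliability $D(p)+D(\delta)$ with probability $p\delta$, and to one with reliability $D(p)-D(\delta)$ with probability $p(1-\delta)$. Hence $\epsilon(V_\delta)=\E\min(P,\delta)$ and $\Phi(V_\delta)=\E F(P,\delta)$, where $F$ is symmetric in its arguments and
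\begin{equation}
F(p,\delta)=\phi(p)-p\,m(\delta)\qquad(p\le\delta).
\end{equation}
Put $G=\partial F/\partial\delta$. Since $F(p,0)=0$ and $F(p,1/2)=\phi(p)$,
\begin{equation}
\label{eq:intG}
\int_0^{1/2}G(p,\delta)\,d\delta=\phi(p).
\end{equation}

\begin{lemma}
\label{le:phi}
The function $G(p,\delta)$ is nondecreasing in $p$ and satisfies $0\le G(p,\delta)\le p|m'(\delta)|$. Furthermore,
\begin{align}
\frac{\partial}{\partial\delta}\Phi(V_\delta)&\le G\big(\epsilon(V),\delta\big),\label{eq:drop}\\
\epsilon(V)\,m(\delta)&\le\Phi(V)-\Phi(V_\delta)+\frac{D(\delta)^2}{6}\big(\epsilon(V)-\epsilon(V_\delta)\big).\label{eq:weak}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $G(p,\delta)=p|m'(\delta)|$ for $p\le\delta$ and $G(p,\delta)=\phi'(\delta)-m(p)$ for $p\ge\delta$. Because $\phi'(\delta)-m(\delta)=\delta|m'(\delta)|$, the branches meet at $p=\delta$, and so do their derivatives in $p$. The function $m$ is convex and decreasing, since it equals $2\theta\operatorname{artanh}\theta$ with $\theta=1-2p$. Thus $G$ is nondecreasing and concave in $p$ and lies below its linear branch. Jensen's inequality gives \eqref{eq:drop}.

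Each term of \eqref{eq:weak} is an average over $P$, so we may take $P=p$ constant. For $p\le\delta$ there is equality. For $p>\delta$, let $t=D(\delta)-D(p)\le D(\delta)$. Then
\begin{equation}
p\,m(\delta)-\phi(p)+F(p,\delta)=(p+\delta-2p\delta)t-2(p-\delta)=(p-\delta)\big(t\coth(t/2)-2\big),
\end{equation}
and $t\coth(t/2)-2\le t^2/6$.
\end{IEEEproof}

Suppose a message is charged its mean L-value times the current error probability of the bit. Lemma~\ref{le:phi} says that learning the bit costs at least $\Phi$, and that many weak messages cost almost exactly $\Phi$.

\section{Bounds on the Redundancy}
\label{sec:bounds}

\subsection{Soft Decision Channel}
\begin{theorem}
\label{th:soft}
For the BIAWGN channel with $0<\sigma<1$,
\begin{equation}
\label{eq:soft}
\frac{2\epsilon\,\big(1-\sigma^2\ln(\ee/\sigma^2)\big)}{1-\ln2+2\epsilon}\le r(W)\le\frac{2\epsilon}{(1-\ln2)(1-2\epsilon)}.
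\end{equation}
The upper bound is approached, as $n\to\infty$, by the check-regular ensembles with edge fractions and check degree
\begin{equation}
\label{eq:ens}
\lambda_{2k+1}=\frac1{kH_n}\quad(k=1,\ldots,n),\qquad d_c=\left\lceil\frac{(1-2\epsilon)H_n}{4\epsilon}\right\rceil,\qquad H_n=\sum_{k=1}^n\frac1k,
\end{equation}
under the decoder of \cite{LPK}. In particular,
\begin{equation}
\label{eq:ratio}
\lim_{\sigma\to0}\frac{r(W)}{1-C(W)}=\frac{2\ln2}{\pi(1-\ln2)}=1.438\ldots
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take a graph satisfying \eqref{eq:ach}. Along the decoding path of $v$, the product $B$ of the Bhattacharyya parameters of all coordinates decreases continuously from $1$ to some $B_v$. While coordinate $e$ moves, $dB=B'z'(\delta)\,d\delta$, where $B'\ge B$ is the product over the other coordinates. By \eqref{eq:path} and Lemma~\ref{le:gauss}, $y_e(\delta)\ge\epsilon B'(1-\sigma^2/B)^+$. Therefore
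\begin{equation}
\sum_{e\in\partial v}\int_0^{1/2}y_e(\delta)z'(\delta)\,d\delta\ \ge\ \epsilon\int_{B_v}^1\Big(1-\frac{\sigma^2}{B}\Big)^+dB\ \ge\ \epsilon\big(1-\sigma^2\ln(\ee/\sigma^2)\big)-p_v.
\end{equation}
In the last step we extended the integral to $[0,1]$, which adds at most $\epsilon(B_v-\sigma^2)^+\le p_v$. By Lemma~\ref{le:check} and \eqref{eq:intz}, the same sum over the edges of a check node is at most $(1-\ln2)/2+\epsilon$. Summing over all edges in both ways and letting $\eta\to0$ proves the lower bound.

For the ensemble \eqref{eq:ens}, density evolution averages crossover probabilities over the degrees \cite{LPK}. One iteration maps $x\le\epsilon$ to $x'=\sum_i\lambda_if(\delta,\ldots,\delta)$, where $f$ has $i-1$ arguments and $a(\delta)=(d_c-1)a(x)$. Lemma~\ref{le:gauss} and \eqref{eq:load} give
\begin{equation}
x'\le\frac{\epsilon}{H_n}\sum_{k=1}^\infty\frac{z(\delta)^{2k}}{k}=\frac{4\epsilon\,a(\delta)}{H_n}\le\frac{4\epsilon(d_c-1)}{(1-2\epsilon)H_n}\,x.
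\end{equation}
The last coefficient is less than one, so the error probability converges to zero. The redundancy is
\begin{equation}
\frac{1}{d_c\sum_i\lambda_i/i}\le\frac{4\epsilon}{1-2\epsilon}\left(\sum_{k=1}^n\frac1{k(2k+1)}\right)^{-1},
\end{equation}
and the sum tends to $2(1-\ln2)$. This proves the upper bound.

Finally, \eqref{eq:g} and dominated convergence give $\epsilon\sim2g(0)$ and
\begin{equation}
(1-C(W))\ln2=\int_{-\infty}^\infty\ee^{l/2}g(l)\ln(1+\ee^{-l})\,dl\sim2\pi g(0).
\end{equation}
Thus $1-C(W)\sim\pi\epsilon/\ln2$, as is known from \cite{ABAK}, and \eqref{eq:ratio} follows.
\end{IEEEproof}

The distribution \eqref{eq:ens} is the heavy-tail distribution of the erasure codes in \cite{LMSS}, with $z^2$ in place of the erasure probability.

\subsection{General Symmetric Channels}
Let $\bar D=\E[PD(P)]/\epsilon$ be the mean reliability of a wrong hard decision, so that $\Phi(W)=\epsilon(\bar D+2)$.

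\begin{theorem}
\label{th:lower}
Every binary-input memoryless symmetric channel satisfies
\begin{equation}
r(W)\ge\frac{\epsilon(\bar D+2)}{\ln2+\phi(\epsilon)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take a graph satisfying \eqref{eq:ach}, and evaluate $\Phi$ on all observations of $v$ along its decoding path. The initial value is $\Phi(W)$, and by concavity the final value is at most $\phi(p_v)$. From \eqref{eq:path} and \eqref{eq:drop},
\begin{equation}
\Phi(W)-\phi(p_v)\le\sum_{e\in\partial v}\int_0^{1/2}G\big(y_e(\delta),\delta\big)\,d\delta.
\end{equation}
At a check node, Lemmas~\ref{le:check} and~\ref{le:phi} give $\sum_{e\in\partial c}G(y_e(\delta),\delta)\le a(\delta)|m'(\delta)|+G(\epsilon,\delta)$. Integrating with \eqref{eq:intm} and \eqref{eq:intG}, and using concavity once more, we obtain
\begin{equation}
N\big(\Phi(W)-\phi(\eta)\big)\le M\big(\ln2+\phi(\epsilon)\big).
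\end{equation}
Now let $\eta\to0$.
\end{IEEEproof}

\section{Protograph Codes}
\label{sec:proto}
To meet Theorem~\ref{th:lower}, we want each variable node to use its strong messages first and its weak messages last. A check node, however, can deliver strong messages only after most of its neighbors are decoded. These requirements may be circular. This section shows that the circularity can be removed at an arbitrarily small cost.

\subsection{Synchronization of Local Schedules}
A \emph{claim} on an edge $e$ is a statement $x_e\le s$ or $\delta_e\le s$ with $s\in[0,1/2]$. A \emph{local schedule} assigns finitely many claims to each edge, and assigns to each node a linear order of the claims on its edges, subject to three conditions:
\begin{enumerate}
\item The two ends of an edge order its claims in the same way.
\item Each claim on $x_e$ follows by \eqref{eq:var} from the claims that precede it at the variable node.
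\item Each claim on $\delta_e$ follows by \eqref{eq:chk} from the claims that precede it at the check node.
\end{enumerate}
Here each input of an update is set to the least value claimed for it so far, or to $1/2$ if there is none. The \emph{residual error} of a variable node is $f$ evaluated at the least values claimed for all its $\delta_e$. We do not require the orders at the nodes to come from one global order.

For a set $S$ of $q$ integers and $I\subseteq\{1,\ldots,q\}$, let $S_I$ consist of the elements of $S$ whose ranks lie in $I$. The next lemma is an instance of the known passage from Ramsey's theorem to almost invariant measures \cite{Pestov,Moore}.

\begin{lemma}
\label{le:ramsey}
For all $q$ and $\gamma>0$, there is a finite list of $q$-element sets of positive integers with the following property. If $S$ is drawn uniformly from the list and $|I|=|I'|$, then the laws of $S_I$ and $S_{I'}$ have total variation distance at most $\gamma$.
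\end{lemma}
\begin{IEEEproof}
Over all laws of a $q$-element subset $S$ of $\{1,\ldots,T\}$, minimize the sum over the pairs $(I,I')$ of the $\ell^1$ distances between the laws of $S_I$ and $S_{I'}$. By the minimax theorem, the minimum equals
\begin{equation}
\label{eq:minimax}
\max_{\psi}\ \min_S\ \sum_{(I,I')}\big(\psi_{I,I'}(S_I)-\psi_{I,I'}(S_{I'})\big),
\end{equation}
where each $\psi_{I,I'}$ maps subsets to $[-1,1]$. Given these functions, color each subset by their values on it, rounded down to multiples of $\gamma4^{-q}$. The number of colors is bounded independently of $T$. By Ramsey's theorem, for $T$ large enough, every such coloring admits a $q$-element set whose subsets of equal size have equal color. For that set, each of the at most $4^q$ terms in \eqref{eq:minimax} is at most $\gamma4^{-q}$. Hence some law has all total variation distances at most $\gamma/2$. A rational approximation of this law gives the list, with repetitions.
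\end{IEEEproof}

\begin{theorem}
\label{th:local}
For every binary-input memoryless symmetric channel, $r(W)$ is the infimum of those $r$ for which, for every $\eta>0$, some finite graph with $M\le rN$ has a local schedule with mean residual error at most $\eta$.
\end{theorem}
\begin{IEEEproof}
Listing the values in \eqref{eq:var} and \eqref{eq:chk} by iteration turns a graph satisfying \eqref{eq:ach} into such a local schedule.

Conversely, take a local schedule on a graph with $E$ edges and at most $q$ claims per node. Let $S^1,\ldots,S^n$ be the list of Lemma~\ref{le:ramsey}. Make $n$ copies of every node, each with a socket for every original edge. Copy $i$ assigns to its $k$-th claim a \emph{time}, namely the $k$-th smallest element of $S^i$.

Suppose the claims of an edge have ranks $I$ at its variable node and $I'$ at its check node. By Lemma~\ref{le:ramsey}, we can join all but $\gamma n$ of its $n$ variable sockets to distinct check sockets so that joined copies $i,i'$ satisfy $S^i_I=S^{i'}_{I'}$. By condition 1, each claim on a new edge then has the same time at both ends. Attach every unmatched variable socket to a new check node of degree one, and delete every unmatched check socket. The resulting graph has redundancy at most $M/N+\gamma E/N$.

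In this graph, a claim with time $t$ on a matched edge holds from iteration $t$ on. We prove this by induction on $t$. Its premises have smaller times, so those on matched edges hold from iteration $t-1$ on. A premise on an unmatched variable socket holds because a check node of degree one gives $\delta^{(1)}=0$. A deleted check socket only removes a nonnegative term from \eqref{eq:chk}. This completes the induction. After finitely many iterations, every variable node therefore has error probability at most its residual error. Since $\gamma$ is chosen after the original graph, \eqref{eq:ach} shows that every $r'>r$ is achievable.
\end{IEEEproof}

The check nodes of degree one play the role of the termination in spatial coupling \cite{KRU}, while the positions of the chain are replaced by sets of times.

\subsection{Sequential Schedules}
We now let every variable node use its messages one after another. The check nodes then impose a single family of inequalities.

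\begin{lemma}
\label{le:seq}
Let $\rho>0$ and $0<a_0<a_1<\infty$. Let $\Delta_1,\Delta_2,\ldots$ be random crossover probabilities with loads $A_j=a(\Delta_j)\in[a_0,a_1]$, and put $X_j=f(\Delta_1,\ldots,\Delta_{j-1})$. If
\begin{equation}
\label{eq:budget}
\E\sum_{j\ge1}X_j\,1\{A_j\le s\}\le\rho\,(s-a_0)\qquad(a_0\le s\le a_1),
\end{equation}
then $r(W)\le\rho/(1-2\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Let $r=\rho/(1-2\epsilon)$ and fix a large $J$. Create $N$ variable nodes of degree $J$, each with an independent sample of $(\Delta_1,\ldots,\Delta_J)$. Give the $j$-th edge the load $A_j$ and the \emph{weight} $X_j+J^{-2}$. By the Glivenko--Cantelli theorem, for large $N$ there is a realization in which, for all $s\in[a_0,a_1]$, the edges with load at most $s$ have total weight at most $N(\rho(s-a_0)+2/J)$.

Take $\lceil rN\rceil$ check nodes. Go through the edges in order of increasing load and attach each to a check node of least current weight. The least weight is at most the average. Hence, just before an edge of load $A$ is attached, its check node has weight at most
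\begin{equation}
\label{eq:greedy}
(1-2\epsilon)(A-a_0)+\frac2{rJ}.
\end{equation}
In particular, all final weights are at most $a_1+2/r+2$, so all check degrees are $O(J^2)$, uniformly in $N$.

Let $\eta_J=z(a^{-1}(a_1))^{J-1}$, which decays exponentially in $J$. Put three claims on the $j$-th edge $e$ of a variable node:
\begin{equation}
\text{ready: }x_e\le X_j,\qquad\text{use: }\delta_e\le\Delta_j,\qquad\text{done: }x_e\le\eta_J.
\end{equation}
A variable node lists ready and use for edge $1$, then for edge $2$, and so on, followed by all done claims. The ready claims follow from the definition of $X_j$ and the done claims from the Bhattacharyya bound. A check node lists all ready claims first. It then lists use and done for one edge after another, in the reverse order of attachment. Condition 1 holds, since both ends of an edge have the order ready, use, done.

When a check node reaches the use claim of an edge of load $A$, the edges attached later are done and those attached earlier are ready. By \eqref{eq:greedy}, the values claimed for the other inputs sum to at most
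\begin{equation}
(1-2\epsilon)(A-a_0)+\frac2{rJ}+O(J^2\eta_J)\le(1-2\epsilon)A
\end{equation}
for large $J$. Each value is at most $\epsilon$, so by \eqref{eq:load} their loads sum to at most $A$, which justifies the use claim. We have a local schedule with residual errors at most $\eta_J$, and Theorem~\ref{th:local} applies.
\end{IEEEproof}

\section{Quantized Channels}
\label{sec:quant}

\subsection{Hard Decision Channel}
We treat the BSC as a member of a larger family. Let $D_{\min}$ be the essential infimum of the channel reliability $D(P)$.

\begin{theorem}
\label{th:hard}
Along any sequence of binary-input memoryless symmetric channels with $D_{\min}\to\infty$ and $\bar D/D_{\min}\to1$,
\begin{equation}
\label{eq:hard}
r(W)=\frac{\epsilon}{\ln2}\big(\bar D+2+o(1)\big)=1-C(W)+\frac{\epsilon}{\ln2}+o(\epsilon).
\end{equation}
In particular, the BSC satisfies $r(W)=h_b(\epsilon)+\epsilon/\ln2+o(\epsilon)$ as $\epsilon\to0$.
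\end{theorem}
\begin{IEEEproof}
Let $\Lambda$ be the channel reliability conditioned on a wrong hard decision, so that $\E\Lambda=\bar D$ and $\Lambda\ge D_{\min}$. Since $\E\ee^\Lambda\le(1-\epsilon)/\epsilon$, Jensen's inequality gives $\bar D\le\ln(1/\epsilon)$. Hence $\epsilon\to0$ and $\bar D\phi(\epsilon)\to0$, and Theorem~\ref{th:lower} yields the lower bound. The two expressions in \eqref{eq:hard} agree because $P\le\ee^{-D_{\min}}$ and
\begin{equation}
\label{eq:entropy}
h_b(p)\ln2=pD(p)-\ln(1-p).
\end{equation}

For the upper bound, write $\mu(s,s')=\int_s^{s'}m(a^{-1}(u))\,du$, so that $\mu(0,\infty)=\ln2$ by \eqref{eq:intm}. Fix $\gamma\in(0,1)$. Choose $b$, independently of the channel, such that $D_b=D(a^{-1}(b))$ satisfies
\begin{equation}
\label{eq:b}
\frac{2\ln2}{b}+\frac{D_b^2}{6}\le\frac\gamma2.
\end{equation}
Put $\rho=\epsilon(\bar D+2+2\gamma)/\ln2$, and choose $a_0\in(0,b/2)$ and $a_1>b$ such that
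\begin{equation}
\label{eq:a01}
\rho\,\mu(a_0,a_1)\ge\epsilon(\bar D+2+\gamma).
\end{equation}
Let $n=\lfloor\rho(b-a_0)/\epsilon\rfloor$. We apply Lemma~\ref{le:seq} to independent loads. The first $n$ are uniform on $[a_0,b]$ and give the strong messages. All others are uniform on $[b,a_1]$ and give the weak messages. Since $X_j$ is independent of $A_j$, the left side of \eqref{eq:budget} has a constant slope on each of the two intervals. The first slope is at most $n\epsilon/(b-a_0)\le\rho$. It remains to show that the second slope $\rho'=\sum_{j>n}\E X_j/(a_1-b)$ is at most $\rho$.

\emph{Strong messages.} Let $Z$ be the sum of the L-values of the first $n$ messages, given the input $+1$. Then $\E Z=n\mu(a_0,b)/(b-a_0)$, and so
\begin{equation}
\label{eq:EZ}
\frac\rho\epsilon\,\mu(a_0,b)-\frac{2\ln2}{b}\le\E Z\le(\bar D+2+2\gamma)\frac{\mu(0,b)}{\ln2}.
\end{equation}
As $\mu(0,b)<\ln2$ and $D_{\min}\sim\bar D$, eventually $D_{\min}-\E Z\ge\alpha\bar D$ for a constant $\alpha>0$. There are $n=O(\bar D)$ independent summands in $Z$. Their fourth moments are at most $(2/b)\int_0^bD(a^{-1}(u))^4\,du$, which is finite because the singularity at zero is logarithmic. Consequently,
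\begin{equation}
\label{eq:over}
\E(Z-\Lambda)^+\le\E(Z-\E Z-\alpha\bar D)^+\le\frac{\E(Z-\E Z)^4}{(\alpha\bar D)^3}=O(1/\bar D).
\end{equation}

Let $\Phi_n$ be the expected value of $\Phi$ after these $n$ messages. In terms of the total L-value $L$, we have $\Phi_n=\E[(2+|L|)/(1+\ee^{|L|})]$. Negating all observations multiplies their probability by $\ee^{-L}$. We may therefore restrict the expectation to wrong channel decisions and insert the factor $1+\ee^{-L}$. On that event $-L$ is distributed as $U=\Lambda-Z$. Since $(2+u)\ee^{-u}\le2$ for $u\ge0$,
\begin{equation}
\label{eq:Phin}
\Phi_n=\epsilon\,\E\big[(2+|U|)\min(1,\ee^U)\big]\le\epsilon\,(2+\E U^+)=\epsilon\big(2+\bar D-\E Z+o(1)\big),
\end{equation}
where the last step uses \eqref{eq:over}.

\emph{Weak messages.} For $j>n$ we have $D(\Delta_j)\le D_b$. Summing \eqref{eq:weak} over these messages and telescoping gives
\begin{equation}
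\rho'\mu(b,a_1)=\sum_{j>n}\E\big[X_jm(\Delta_j)\big]\le\Phi_n+\epsilon D_b^2/6.
\end{equation}
By \eqref{eq:b}, \eqref{eq:EZ} and \eqref{eq:Phin}, the right side is eventually at most $\epsilon(\bar D+2+\gamma)-\rho\mu(a_0,b)$. By \eqref{eq:a01}, this is at most $\rho\mu(b,a_1)$, so $\rho'\le\rho$. Lemma~\ref{le:seq} and $\epsilon\bar D\to0$ now give $r(W)\le\epsilon(\bar D+2+2\gamma+o(1))/\ln2$. Since $\gamma$ was arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Several Magnitude Levels}
Let the BIAWGN output be reduced to the sign of its L-value $L_{ch}$ and the cell containing $|L_{ch}|$, for boundaries $0=\zeta_0<\zeta_1<\cdots<\zeta_K=\infty$. The two-bit quantizer of \cite{LPK} is the case $K=2$. Let $r_K(\sigma)$ be the infimum of $r(W)$ over the boundaries, and let $\ln_K$ denote the $K$-fold iterated logarithm.

\begin{theorem}
\label{th:quant}
For fixed $K\ge2$ and $\sigma\to0$, with $\epsilon=Q(1/\sigma)$,
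\begin{equation}
r_K(\sigma)=\frac{\epsilon}{\ln2}\big(\ln_K(1/\epsilon)+3+o(1)\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $u_k=\ln_k(1/\epsilon)$ and $s_k=\zeta_k/2$. Given the input $+1$, define
\begin{equation}
\tau(s)=\frac{\Pr[L_{ch}<-2s]}{\epsilon},\qquad d(s)=\ln\frac{\Pr[0<L_{ch}<2s]}{\Pr[-2s<L_{ch}<0]}.
\end{equation}
Since $\sigma^2\sim1/(2u_1)$, equation \eqref{eq:g} implies, uniformly for $0<s\le u_1^{1/3}$,
\begin{equation}
\label{eq:tails}
\tau(s)=(1+o(1))\,\ee^{-s},\qquad d(s)=s+o(1).
\end{equation}
Cell $k$ contains a fraction $\tau(s_{k-1})-\tau(s_k)$ of the wrong hard decisions. Let $D_k$ be its reliability. Then $\ee^{D_k}$ is the mean of $\ee^{|L_{ch}|}$ over the wrong decisions in that cell, and $\ee^{d(s)}$ is the same mean over those with $|L_{ch}|<2s$. Hence $d$ is increasing and $D_k\ge d_k:=d(s_k)$. It follows that
\begin{equation}
\label{eq:cells}
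\bar D\ge d_1+\tau(s_{k-1})(d_k-d_1)\qquad(2\le k\le K).
\end{equation}

We first show that $\bar D\ge u_K+1-o(1)$ for all boundaries. We may assume $\bar D\le u_K+1$, and then $0\le d_1\le u_K+1$. We claim that $d_k\ge(1-o(1))u_{K+1-k}$ for $k=K,\ldots,2$. This holds for $k=K$ because $d_K=D(\epsilon)$. Suppose it holds for some $k\ge3$. If $d_{k-1}\ge u_2$, it holds for $k-1$ as well. Otherwise $s_{k-1}\le u_1^{1/3}$, and \eqref{eq:tails} and \eqref{eq:cells} give
\begin{equation}
\ee^{d_{k-1}}\ge(1-o(1))\frac{u_{K+1-k}}{u_K+1}.
\end{equation}
Taking logarithms completes the induction. The bound on $d_1$ puts $s_1$ in the range of \eqref{eq:tails}, so the case $k=2$ of \eqref{eq:cells} yields
\begin{equation}
\bar D\ge d_1+(1-o(1))\,u_{K-1}\ee^{-d_1}\ge u_K+1-o(1),
\end{equation}
because $\min_d(d+c\,\ee^{-d})=1+\ln c$. Theorem~\ref{th:lower} gives the lower bound on $r_K$.

For the upper bound, choose $s_k=s_{k-1}+u_{K+1-k}$ for $1\le k<K$. By \eqref{eq:tails}, $D_{\min}=D_1=u_K+o(1)$. For $k\ge2$, a wrong decision in cell $k$ has probability $(1+o(1))\epsilon\,\ee^{-s_{k-1}}$. A correct decision in that cell has probability $(1+o(1))\epsilon\,\ee^{s_k}$ if $k<K$, and $1-o(1)$ if $k=K$. Thus $D_k-D_1\sim u_{K+1-k}$. Since $\ee^{-s_{k-1}}u_{K+1-k}=\ee^{-s_{k-2}}$,
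\begin{equation}
\bar D=D_1+(1+o(1))\sum_{k=2}^K\ee^{-s_{k-2}}=u_K+1+o(1).
\end{equation}
These channels satisfy the hypotheses of Theorem~\ref{th:hard}, which finishes the proof.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}
Table~\ref{tab:limits} collects the limits for the BIAWGN channel. The Shannon entry for $K$ magnitudes follows from \eqref{eq:entropy} and the bounds on $\bar D$ in the last proof.

\begin{table}[ht]
\centering
\caption{Least redundancy in units of $\epsilon/\ln2$, up to $o(1)$ as $\sigma\to0$.}
\label{tab:limits}
\begin{tabular}{lll}
\hline
Channel output & Shannon limit & Binary message passing\\
\hline
Sign only & $\ln(1/\epsilon)+1$ & $\ln(1/\epsilon)+2$\\
Two bits & $\ln\ln(1/\epsilon)+2$ & $\ln\ln(1/\epsilon)+3$\\
Sign and $K\ge2$ magnitudes & $\ln_K(1/\epsilon)+2$ & $\ln_K(1/\epsilon)+3$\\
Unquantized & $\pi$ & $2\ln2/(1-\ln2)\approx4.518$\\
\hline
\end{tabular}
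\end{table}

The table gives asymptotic forms of both observations in \cite{LPK}. With $E_s/N_0=1/(2\sigma^2)$, we have $\epsilon\sim\ee^{-E_s/N_0}/\sqrt{4\pi E_s/N_0}$. By \eqref{eq:ratio}, the least gap to capacity with soft outputs is therefore asymptotic to $1.577\ldots/\ln(1/(1-R))$~dB as $R\to1$. Relative to soft outputs, hard decisions add $\ln_2(1/(1-R))+O(1)$ to the required $E_s/N_0$ on a linear scale, while two bits add only $\ln_3(1/(1-R))+O(1)$. The share of the soft decision gain that the second bit recovers thus tends to one.

The upper bound in \eqref{eq:soft} also applies at a fixed rate. For $R=0.9375$ it shows that the ensembles \eqref{eq:ens} with large $n$ decode at $E_b/N_0=4.69$~dB. The regular code of this rate examined in \cite{LPK}, which has much smaller degrees, has a threshold of $5.02$~dB. For $\epsilon<1/8$, the ensembles \eqref{eq:ens} violate the cycle condition $3\lambda_2+4\lambda_3<6/d_c$ of \cite{LPK}. This does not affect the asymptotic bit error rate, but an error floor must be expected at finite lengths.

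\section{Conclusions}
We determined the high-rate limits of memoryless, symmetric and extrinsic binary message passing on unpunctured, locally tree-like graphs. With soft Gaussian outputs, binary messages multiply the Shannon redundancy by $1.438\ldots$, and ordinary irregular ensembles are asymptotically optimal. With hard decisions or a fixed number of optimally placed magnitude levels, they add $1/\ln2$ parity bits per hard decision error. The protographs that attain the latter limit use edge-dependent weights and are far too large for practice. At a fixed rate, Theorem~\ref{th:local} characterizes the optimum but does not give it in closed form. We also leave open whether punctured variable nodes can improve the constants.

\end{document}
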